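\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Deterministic Identification with Coherent States and
$L$-Mode Receivers Has Capacity $1-2^{-L}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic multi-user identification with energy-limited coherent-state signatures of length $k$ in thermal noise. Each user applies an arbitrary quantum test to $L$ optical modes, selected in advance by a passive interferometer. We prove that the capacity on the $k\log k$ scale is exactly $1-2^{-L}$, with a strong converse. For error probabilities between $e^{-k}$ and $1/16$, we determine the logarithm of the maximal number of users up to $O(k)$, uniformly in $L$. The converse also applies to the classical Gaussian channel, where it shows that the known $L$-layer codes have the best rate possible with $L$ linear projections per message.
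\end{abstract}

\section{Introduction}

In the identification problem of Ahlswede and Dueck \cite{AD}, a receiver only asks whether one particular message was sent. If the encoder is deterministic and the input alphabet is continuous, the logarithm of the number of messages typically grows like $n\log n$ in the block length $n$ \cite{SPBD,CDBWfinite}.

For the real Gaussian channel, typicality decoding gives the rate $1/4$ on this scale, and galaxy codes give $3/8$ \cite{galaxy}. Colomer, Deppe, Boche, and Winter proved that the capacity is $1/2$ \cite{CDBWgauss}. Their code has $L$ nested layers. It is decoded from $L$ projections of the output and has rate $\frac12(1-2^{-L})$, so it approaches capacity only as $L\to\infty$. Later work treats Bernoulli and Poisson channels \cite{CDBWbern} and lattice packings for additive Gaussian channels \cite{HB}. The converse behind the value $1/2$ uses only the distance between code words. It does not tell whether a better code could reach capacity with two or three projections.

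In the optical setting, Elmas and N\"otzel assigned a coherent-state signature of length $k$ to every user \cite{EN}, and applied this model to low-power wake-up receivers \cite{ENsat}. They proved that the rate on the $k\log k$ scale is at most $1$, proposed a decoder based on displacement and photon counting, and asked how much is lost under physically constrained measurements.

We answer this question when the constraint is the number of optical modes that a user measures. A receiver with one mode is a single matched filter followed by an arbitrary quantum detector, and a receiver with $k$ modes is unrestricted. Our main contribution is the law
\begin{equation}\label{eq:law}
\log M_L(k,\lambda)=(1-2^{-L})\,k\log\frac{k}{\log(1/\lambda)}+O(k)
\end{equation}
for the maximal number of users, when each user fixes $L$ modes in advance and both errors are at most $\lambda\in[e^{-k},1/16]$. Every additional mode thus halves the gap to capacity, and no choice of coherent signatures or detectors does better. We also show that at positive thermal noise the decoder of \cite{EN} has capacity $1/2$, which corrects the achievability statement given there.

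Our construction follows the layering idea of \cite{galaxy,CDBWgauss}, modified so that all layers together lose only $O(k)$. The main new part is the converse. It bounds the size of a set in which every point lies on an affine subspace of codimension $L$ that stays away from all other points. Supporting hyperplanes of convex bodies are the classical special case \cite{Dudley,BI}, and a planar version without convexity is studied in \cite{CPZ}. We need arbitrary subspaces in high dimension, for which we know of no earlier bound with the exponent $1-2^{-L}$.

\section{Model}

Logarithms are natural, $\log_+t=\max\{\log t,0\}$, and $\|\cdot\|$ is the Euclidean or operator norm. We fix an energy $E>0$ and a number $N\ge0$ of noise photons. As in \cite{EN}, user $m$ is called by a coherent state with amplitude $\alpha_m\in\mathbb C^k$, where $\|\alpha_m\|^2\le kE$. An amplitude $\alpha$ is received as the displaced thermal state
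\[
S_N^k(\alpha)=S_N(\alpha^{(1)})\otimes\cdots\otimes S_N(\alpha^{(k)}).
\]

The filter of user $m$ is a matrix $U_m\in\mathbb C^{k\times L}$ with orthonormal columns. A passive interferometer extracts the $L$ modes described by these columns, and the other modes are discarded. Thermal noise is invariant under passive interferometers, so the user is left with $S_N^L(U_m^\dagger\alpha)$.

\begin{definition}[Code]
A $(k,M,\lambda_1,\lambda_2)$ code with $L$-mode receivers consists of signatures $\alpha_m$, filters $U_m$, and $L$-mode operators $0\le\Pi_m\le I$, for $m\in[M]$, such that
\begin{align*}
\tr[\Pi_mS_N^L(U_m^\dagger\alpha_m)]&\ge1-\lambda_1,\\
\tr[\Pi_mS_N^L(U_m^\dagger\alpha_{m'})]&\le\lambda_2,\qquad m'\ne m.
\end{align*}
The largest $M$ for $\lambda_1=\lambda_2=\lambda$ is $M_L(k,\lambda)$. The capacity $C_L$ is the supremum of $\liminf_k\log M/(k\log k)$ over code sequences with vanishing errors.
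\end{definition}

\begin{remark}
Filters and tests may depend on the user and on the entire code, and the tests need not be Gaussian. If a receiver selects modes randomly or adaptively, then $L$ must count the span of all modes that it might select.
\end{remark}

\section{Result and Sketch of Proof}

\begin{theorem}[Scaling law]\label{thm:main}
Fix $E>0$ and $N\ge0$. Then \eqref{eq:law} holds for all $1\le L\le k$ and $e^{-k}\le\lambda\le1/16$. The constant in $O(k)$ depends only on $E$ and $N$.
\end{theorem}

\begin{corollary}\label{cor:cap}
For every fixed $L\ge1$,
\[
C_L=1-2^{-L}.
\]
No larger rate is achievable with any fixed errors satisfying $\lambda_1+\lambda_2<1$.
\end{corollary}

Both statements reduce to a packing problem. Let $\mathbb V$ be $\mathbb R^n$ or $\mathbb C^{n/2}$, so that $n$ is always the real dimension. Let $B(R)\subset\mathbb V$ be the closed ball of radius $R$ about the origin.

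\begin{definition}
A set $X\subset\mathbb V$ is \emph{$L$-separated} if every $x\in X$ has a matrix $U_x$ with $L$ columns in $\mathbb V$ and $\|U_x\|\le1$ such that
\[
\|U_x^\dagger(x-y)\|\ge1\qquad\text{for all }y\in X\setminus\{x\}.
\]
\end{definition}

In the next two statements $K\ge1$ is fixed, $1\le R\le K\sqrt n$, and $L\ge1$ is arbitrary. The constants in $O(n)$ depend only on $K$.

\begin{proposition}[Packing bound]\label{prop:ach}
There is a set $X\subset B(R)$ with
\[
\log|X|\ge(1-2^{-L})\,n\log R-O(n)
\]
and there are vectors $u_{x,1},\dots,u_{x,L}$ of norm at most $1$ such that all distinct $x,y\in X$ satisfy
\begin{equation}\label{eq:margin}
\re u_{x,j}^\dagger(x-y)\ge j\qquad\text{for some }j\in[L].
\end{equation}
In particular, $X$ is $L$-separated.
\end{proposition}

\begin{theorem}[Converse bound]\label{thm:conv}
Every $L$-separated set $X\subset B(R)$ satisfies
\[
\log|X|\le(1-2^{-L})\,n\log R+O(n).
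\]
\end{theorem}

To prove Theorem~\ref{thm:conv}, we repeatedly choose a direction, keep users whose points have almost the same coordinate in that direction, and project the direction out of all points and filters. We call this a \emph{slice}. Slices nearly preserve separation, and we count the users lost until only one is left.

The exponent has a simple heuristic explanation. A filter vector $u$ is useful only while $\|x\|\,\|u\|\gtrsim1$. Slicing along a mixture of $x$ and $u$ shrinks both by a factor $t$ and retains a fraction $t^{-n}$ of the users. The first filter vector is therefore exhausted at radius $R^{1/2}$, the second at $R^{1/4}$, and the last at $R^{2^{-L}}$.

Mixing a point with its normal vector is the device of Dudley and of Bronshtein and Ivanov \cite{Dudley,BI}, and the use of many small slices is inspired by stochastic localization \cite{Eldan}. Without convexity, the useful combination of filter vectors can change after every slice. We control these changes with a potential function. Its estimates are stated in Section~\ref{sec:conv} and proved in Section~\ref{sec:est}.

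We use three standard volume bounds. A maximal subset of $B(R)$ with mutual distances at least $d$ has at least $(R/d)^n$ points. Any such subset has at most $(1+2R/d)^n$ points. Consequently, $B(R)$ is covered by $(1+2R/d)^n$ balls of radius $d$.

\section{Packing Bound via Nested Clusters}

We start with a standard random partition argument, cf.\ \cite{CKR}.

\begin{lemma}\label{lem:cluster}
Let $r,d>0$. Every finite set $Y\subset\mathbb V$ has a subset of size at least $(1+d/r)^{-n}|Y|$ that splits into clusters, each contained in a ball of radius $r$, with distance at least $d$ between different clusters.
\end{lemma}

\begin{IEEEproof}
Draw $o_1,o_2,\dots$ independently and uniformly from a ball containing the $(r+d)$-neighborhood of $Y$. Let $i(x)$ be the first index with $\|x-o_i\|\le r+d$. Keep $x$ if $\|x-o_{i(x)}\|\le r$, which has probability $(1+d/r)^{-n}$, and group the kept points by $i(x)$. If $x,y$ are kept and $i(x)<i(y)$, then $\|y-o_{i(x)}\|>r+d$, and hence $\|x-y\|>d$. Some outcome keeps at least the expected number of points.
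\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ach}]
Once $2^L\ge\log R$, a further increase of $L$ changes the claimed bound by at most $n$, and additional vectors can be set to zero. We may thus assume $L=O(\log\log n)$. Define
\[
r_L=R,\qquad d_j=\sqrt{3jr_j},\qquad r_{j-1}=j^2d_j\quad(j\ge2).
\]
Then $\log r_{j-1}=\frac12\log r_j+\frac12\log(3j^5)$. It follows that $r_j\le\max\{R,3L^5\}$ and
\[
\log d_1=2^{-L}\log R+O(1).
\]

Start with at least $(R/d_1)^n$ points of $B(R)$ at mutual distance at least $d_1$. They form the only cluster of level $L$. For $j=L,\dots,1$, treat every cluster of level $j$ as follows.

The cluster lies in a ball of radius $r_j$ with some center $o$. Keep a fraction at least $1/(r_j+1)$ of it on which $\|x-o\|^2$ varies by at most $r_j$, and set $u_{x,j}=(x-o)/r_j$. If $j\ge2$, apply Lemma~\ref{lem:cluster} with $r=r_{j-1}$ and $d=d_j$ to obtain the clusters of level $j-1$.

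The remaining set $X$ satisfies
\[
\log|X|\ge n\log\frac R{d_1}-n\sum_{j\ge2}\frac1{j^2}-\sum_{j=1}^L\log(r_j+1),
\]
which is the claimed size. For distinct $x,y\in X$, let $j$ be the lowest level at which they share a cluster, and let $o$ be its center. Then $\|x-y\|\ge d_j$, so
\begin{align*}
2\re(x-o)^\dagger(x-y)
&=\|x-y\|^2+\|x-o\|^2-\|y-o\|^2\\
&\ge3jr_j-r_j\ge2jr_j.
\end{align*}
This is \eqref{eq:margin}. For $U_x$ take an orthonormal basis of the span of the $u_{x,j}$, padded with zero columns.
\end{IEEEproof}

\section{Converse Bound via Slicing}\label{sec:conv}

A \emph{record} of width $j$ is a pair $(x,U)$, where $x\in\mathbb V$ and $U$ has $j$ columns in $\mathbb V$ with $\|U\|\le1$. We write
\[
a=\|x\|^2,\qquad b=U^\dagger x,\qquad G=U^\dagger U,
\]
and denote the eigenvalues of $G$ by $1\ge g_1\ge\dots\ge g_j$. The record is \emph{active} if $j\ge1$ and
\[
ag_\ell>\epsilon_\ell:=4^{-\ell-4}\qquad\text{for all }\ell\le j.
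\]
Its \emph{slice} along a unit vector $\theta$ is
\[
(x',U')=\bigl((I-\theta\theta^\dagger)x,\ (I-\theta\theta^\dagger)U\bigr).
\]
Primes on other quantities refer to this record. Clearly $a'\le a$ and $G'\le G$.

For an active record, put $\beta=2^{-j}$ and $c=\|G^{-1/2}b\|/\sqrt a$. Thus $c\in[0,1]$ is the cosine of the angle between $x$ and the column space of $U$. Define
\begin{align}
\phi_\beta(c)&=\min_{\gamma>0}\bigl[\log(1+2c\gamma+\gamma^2)-2\beta\log\gamma\bigr],\label{eq:phi}\\
\Psi&=(1-\beta)\log a+\beta\log\det G+\phi_\beta(c).\label{eq:psi}
\end{align}
The minimum is attained because $0<\beta<1$. If $c>0$, let $\gamma$ be a minimizer and let $v$ be the normalized projection of $x$ onto the column space of $U$. The \emph{probe} of the record is
\[
z=x/\sqrt a+\gamma v.
\]

\begin{lemma}[Potential]\label{lem:pot}
We have $0\le\phi_\beta(c)-\phi_\beta(0)\le2\sqrt\beta$ for $c\in[0,1]$. Suppose that a record and its slice along $\theta$ are both active, and let
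\[
\tau=|\theta^\dagger x|^2/a+\|G^{-1/2}U^\dagger\theta\|^2.
\]
Then $\Psi'\le\Psi$ and $\log(a'\det G')\le\log(a\det G)-\tau$. If moreover $c>0$ and $\tau\le1/2$, then
\begin{equation}\label{eq:drop}
\Psi'\le\Psi-\frac{|\theta^\dagger z|^2}{\|z\|^2}+O(\tau^2/c)
\end{equation}
with an absolute constant.
\end{lemma}

\begin{lemma}[Choice of direction]\label{lem:dir}
Let $n$ be large and $h=n^{-0.9}$. Consider a finite family of at least two active records of width at most $L$ such that
\begin{equation}\label{eq:inv}
\|U_m^\dagger(x_m-x_{m'})\|\ge3/4\qquad(m\ne m').
\end{equation}
There is a unit vector $\theta$ for which one of the following holds.
\begin{enumerate}
\item[(A)] A fraction at least $n^{-2}(1-h)^{n/2}$ of the records has $\|b\|\ge1/4$ and $|\theta^\dagger z|^2\ge h\|z\|^2$.
\item[(B)] A fraction at least $1/n$ has $\|U^\dagger\theta\|^2\ge1/(2\sqrt n)$.
\item[(C)] A fraction at least $e^{-\sqrt n}/3$ has $|\theta^\dagger x|^2\ge\sqrt n/(48L)$.
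\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
\emph{Reduction.} Points of $X$ have distance at least $1$, so $\log|X|\le n\log(3R)$. This proves the theorem if $n$ is bounded, and also if $R\le\max\{K\sqrt L,e^{2^L}\}$, since then $2^{-L}\log R=O(1)$.

In the remaining case $L=O(\log\log n)$. Cover $B(R)$ by $(3K\sqrt L)^n$ balls of radius $R/(K\sqrt L)$. The claimed bound for each small ball gives the bound for $B(R)$ with the additional term $n\log3+2^{-L}n\log(K\sqrt L)=O(n)$. After a translation, we may therefore assume that $n$ is large and
\[
L=O(\log\log n),\qquad1\le R^2\le n/L.
\]

\emph{The procedure.} Regard each $x\in X$ as a user with record $(x,U_x)$. Repeat the following round. Stop after $n$ rounds, or as soon as only one user is left after step 1 or step 4.
\begin{enumerate}
\item Keep the users with the most frequent value of $\lceil16a\rceil$.
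\item \emph{Trim} every record that is not active. That is, take the least $\ell$ with $ag_\ell\le\epsilon_\ell$ and replace $U$ by $UW$, where the columns of $W$ are orthonormal eigenvectors of $G$ for $g_1,\dots,g_{\ell-1}$.
\item Apply Lemma~\ref{lem:dir} and keep the users described in the alternative that holds. This defines the \emph{type} A, B or C of the round.
\item Partition the range of $\theta^\dagger x$ into at most $n^6$ cells of diameter at most $n^{-2}$. Keep the users in the most frequent cell and slice their records along $\theta$.
\end{enumerate}

We verify by induction that \eqref{eq:inv} always holds. A slice changes $U_m^\dagger(x_m-x_{m'})$ by $U_m^\dagger\theta\,\theta^\dagger(x_m-x_{m'})$, which has norm at most $n^{-2}$.

If two users survive step 1, their common value of $\lceil16a\rceil$ is at least $2$, since otherwise their distance would be at most $1/2$. Hence $a_{m'}\le2a_m$ and $\|x_m-x_{m'}\|\le3\sqrt{a_m}$. Trimming user $m$ at index $\ell$ removes a block of norm $\sqrt{g_\ell}$, so it lowers the left side of \eqref{eq:inv} by at most $3\sqrt{\epsilon_\ell}$. Each user is trimmed at most once at each index. The total loss from the initial value $1$ is thus at most
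\[
n\cdot n^{-2}+3\sum_{\ell\ge1}2^{-\ell-4}\le1/4.
\]
This proves \eqref{eq:inv}. In particular, no width becomes zero in step 2. All records are then active, so Lemma~\ref{lem:dir} applies in step 3.

\emph{Counting rounds.} Let $T_A,T_B,T_C$ be the numbers of completed rounds of each type, and let $T$ be their sum. Fix a user who survives to the end, and follow the record of that user. The quantities $a\le R^2$ and $\tr G\le L$ never increase. A round of type B lowers $\tr G$ by at least $1/(2\sqrt n)$, and a round of type C lowers $a$ by at least $\sqrt n/(48L)$. Hence
\begin{equation}\label{eq:BC}
T_B\le2L\sqrt n,\qquad T_C\le48\sqrt n.
\end{equation}

Let \emph{phase} $j$ consist of the rounds in which the record has width $j$ when it is sliced. There are at most $L$ phases. In every round except the last of its phase, the sliced record is not trimmed afterwards. It is therefore active, and Lemma~\ref{lem:pot} applies.

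On active records, $\log(a\det G)$ ranges over an interval of length $O(L\log n)$, because $\epsilon_1<a\le n$ and $\epsilon_\ell/n<g_\ell\le1$. By Lemma~\ref{lem:pot}, only $O(L^2n^{0.8}\log n)$ rounds are last in their phase or have $\tau>n^{-0.8}$. Call all other rounds of type A \emph{regular}.

In a regular round, $c\ge\|b\|/\sqrt a\ge1/(4\sqrt n)$, so $\tau^2/c\le4n^{-1.1}$. By \eqref{eq:drop}, $\Psi$ falls by at least $h(1-O(n^{-0.2}))$. Within a phase, $\Psi$ never rises. To add up its decrease over all phases, define
\[
\Phi=\sum_{\ell=1}^j2^{-\ell}\log_+(ag_\ell/\epsilon_\ell)\ge0.
\]
Neither slicing nor trimming increases $\Phi$, and initially
\[
\Phi\le2(1-2^{-L})\log R+O(1).
\]
Let $\Delta$ denote the decrease from just before the first slice of phase $j$ to just before its last slice. Both records are active and every $\Delta\log g_\ell$ is nonnegative. Therefore
\begin{align*}
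\Delta\Phi&=(1-2^{-j})\Delta\log a+\sum_{\ell=1}^j2^{-\ell}\Delta\log g_\ell\\
&\ge(1-2^{-j})\Delta\log a+2^{-j}\Delta\log\det G\\
&\ge\Delta\Psi-2\cdot2^{-j/2}.
\end{align*}
Summing over the phases bounds the number of regular rounds. The other rounds of type A contribute $o(1)$ to $hT_A$, and $n^{-0.2}\log R=o(1)$. We obtain
\begin{equation}\label{eq:A}
hT_A\le2(1-2^{-L})\log R+O(1).
\end{equation}

\emph{Counting users.} By \eqref{eq:BC} and \eqref{eq:A}, $T=O(n^{0.9}\log n)<n$. The procedure therefore ended with a single user. Multiplying the fractions kept in all steps gives
\begin{align*}
\log|X|&\le\frac n2T_A\log\frac1{1-h}+\sqrt n\,T_C+O((T+1)\log n)\\
&\le(1-2^{-L})\,n\log R+O(n),
\end{align*}
as claimed.
\end{IEEEproof}

\section{Near-$k\log k$ Scaling}

We now return to the channel, with $\mathbb V=\mathbb C^k$ and $n=2k$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cap}]
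For the converse, we apply the fidelity argument of \cite{EN} behind the filter. The squared fidelity of $S_N^L(\mu)$ and $S_N^L(\mu')$ is $\exp(-\|\mu-\mu'\|^2/(2N+1))$ \cite{Marian}. A test with errors $\lambda_1,\lambda_2$, where $\lambda_1+\lambda_2<1$, forces it to be at most $1-(1-\lambda_1-\lambda_2)^2$ \cite{FvdG}. Hence, for $m\ne m'$,
\begin{equation}\label{eq:fid}
\frac{\|U_m^\dagger(\alpha_m-\alpha_{m'})\|^2}{2N+1}\ge\log\frac1{1-(1-\lambda_1-\lambda_2)^2}.
\end{equation}
If $\lambda_1=\lambda_2=\lambda\le1/16$, the right side is at least $\frac12\log(1/\lambda)$. With $s^2=(N+\frac12)\log(1/\lambda)$, the points $\alpha_m/s$ are thus $L$-separated. Theorem~\ref{thm:conv} with $R=\max\{1,\sqrt{kE}/s\}$ gives the upper bound in \eqref{eq:law}. For arbitrary fixed errors with $\lambda_1+\lambda_2<1$, the same argument with a constant $s>0$ gives the strong converse.

For achievability, let $s^2=4(N+1)\log(2/\lambda)$ and $R=\sqrt{kE}/s$. If $R<1$, a single user already meets the lower bound. Otherwise use the signatures $sx$, $x\in X$, from Proposition~\ref{prop:ach}. User $x$ heterodynes $L$ modes whose span contains all $u_{x,j}$. When $sy$ is sent, this provides the numbers
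\[
\zeta_j=s\re u_{x,j}^\dagger(x-y)+\nu_j,\qquad j\in[L],
\]
where $\nu_j$ is a centered Gaussian variable of variance at most $(N+1)/2$. The user accepts if $\zeta_j\le js/2$ for all $j$.

Each of the events $\nu_j\ge js/2$ and $\nu_j\le-js/2$ has probability at most $(\lambda/2)^{j^2}$. The first-kind error is therefore at most $\sum_j(\lambda/2)^{j^2}\le\lambda$. By \eqref{eq:margin}, the second-kind error is at most $\lambda/2$. Since $n\log R=k\log(k/\log(1/\lambda))+O(k)$, the lower bound in \eqref{eq:law} follows. Taking $\lambda=1/k$ proves $C_L\ge1-2^{-L}$.
\end{IEEEproof}

Since the theorem is uniform in $L$, it also gives the receiver size needed for the unrestricted optimum.

\begin{corollary}\label{cor:modes}
Let $\lambda=k^{-\delta}$ with $\delta>0$ fixed. Unrestricted receivers satisfy
\[
\log M_k(k,\lambda)=k\log k-k\log\log k+O(k).
\]
Receivers with $L=L(k)$ modes attain this expression if and only if $L\ge\log_2\log k-O(1)$.
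\end{corollary}

\begin{IEEEproof}
By \eqref{eq:law}, the deficit is $2^{-L}k\log(k/\log k)+O(k)$. This is $O(k)$ exactly when $2^{-L}\log k$ is bounded.
\end{IEEEproof}

\section{Comparison to Photon Counting and Classical Channels}

The decoder of \cite{EN} subtracts the user's own signature by a displacement and counts the total number of photons. It acts on all $k$ modes, so Corollary~\ref{cor:cap} does not cover it directly.

We say that an $L$-mode receiver has a \emph{counter} if it applies this operation to the $k-L$ modes that it would otherwise discard. Its test may then depend on the count. The decoder of \cite{EN} is the case $L=0$. In the presence of noise, the counter is worth exactly one mode.

\begin{theorem}\label{thm:counter}
For $N>0$ and fixed $L\ge0$, the capacity of $L$-mode receivers with a counter is $1-2^{-L-1}$.
\end{theorem}

\begin{IEEEproof}
Put $k'=k-L$. Let $\mu\in\mathbb C^{k'}$ be the amplitude in the counted modes after the displacement, and let $t=\|\mu\|^2$. The count is independent of the $L$ filtered modes. It is Poisson distributed with random mean $\|\mu+\xi\|^2$, where $\xi\sim\mathcal{CN}(0,NI)$. Its law $p_t$ depends only on $t$, and has mean $k'N+t$ and variance $k'N(N+1)+(2N+1)t$.

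For the converse, replace $\mu$ by a vector whose $2k'$ real coordinates are independent and uniform on $\pm\sqrt{t/(2k')}$. This leaves $p_t$ unchanged. The usual second-moment computation for Gaussian mixtures \cite{IS} and data processing give
\[
1+\chi^2(p_t\|p_0)\le\cosh^{2k'}\!\Bigl(\frac t{k'N}\Bigr)\le e^{t^2/(k'N^2)}.
\]
Consider two signatures in a common ball of radius $\varepsilon k^{1/4}$, so that $t\le4\varepsilon^2\sqrt k$. For a small constant $\varepsilon>0$, the laws $p_t$ and $p_0$ have total variation distance at most $1/4$. If $\lambda_1+\lambda_2\le1/2$, the filtered states must then have trace distance at least $1/4$.

For $L=0$, the ball thus contains at most one signature. For $L\ge1$, the argument for \eqref{eq:fid} shows that its signatures are $L$-separated after a constant rescaling. By Theorem~\ref{thm:conv}, the logarithm of their number is at most $\frac12(1-2^{-L})k\log k+O(k)$. The energy ball is covered by $\exp(\frac12k\log k+O(k))$ such balls, which gives the upper bound.

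For achievability, put $s=\log k$ and $r=sk^{1/4}$. Take $X\subset B(k^{1/4})$ and its filters from Proposition~\ref{prop:ach}, or $X=\{0\}$ if $L=0$. Place a translate of $sX$ at each point of a maximal subset of $B(\sqrt{kE}-r)$ with mutual distances at least $3r$. The rate is asymptotically at least $\frac12+\frac12(1-2^{-L})$.

A user accepts if the heterodyne outcome on its $L$ modes is within $s/2$ of its own filtered amplitude and the count is at most $k'N+r^2/4$. A wrong signature either shifts the filtered amplitude by at least $s$, or lies in another translate and has $t\ge r^2-s^2$. Since $s\to\infty$ and $r^2/\sqrt k\to\infty$, both errors vanish by Chebyshev's inequality.
\end{IEEEproof}

\begin{remark}
For $N>0$, the case $L=0$ contradicts the achievability statement \cite[Thm.~1]{EN}, which gives rate $1$ with an exponentially small first-kind error. That combination is impossible for any decoder. The relative entropy of two received states is $\|\alpha_m-\alpha_{m'}\|^2\log(1+1/N)$, and by data processing it is at least $(1-\lambda_2)\log(1/\lambda_1)-\log2$. Thus $\lambda_1=e^{-\Omega(k)}$ and $\lambda_2\le1/2$ force distances of order $\sqrt k$ and $\log M=O(k)$. The converse of \cite{EN} is unaffected, and Corollary~\ref{cor:modes} confirms the scaling law stated there for polynomially small errors.
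\end{remark}

The real case of Theorem~\ref{thm:conv} settles the corresponding classical question.

\begin{corollary}
Consider $n$ uses of the real additive white Gaussian noise channel with fixed power and noise variance $\sigma^2>0$. Suppose the test for each message depends only on $L$ linear functionals of the output, fixed in advance for that message. For fixed $L\ge1$, the deterministic identification capacity on the $n\log n$ scale is $\frac12(1-2^{-L})$.
\end{corollary}

\begin{IEEEproof}
Let $x_m$ be the code words and let $U_m$ be an orthonormal basis for the functionals of message $m$. Pinsker's inequality gives $\|U_m^\dagger(x_m-x_{m'})\|\ge2\sigma(1-\lambda_1-\lambda_2)$, so Theorem~\ref{thm:conv} applies with $R=\Theta(\sqrt n)$. Achievability is due to \cite{CDBWgauss}, and also follows from Proposition~\ref{prop:ach} with the threshold test used above.
\end{IEEEproof}

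\section{Discussion}

Heterodyne detection attains \eqref{eq:law}, whereas the converse allows every quantum measurement on the filtered modes. A better detector behind a filter of given size can therefore change $\log M$ only by $O(k)$, even at $N=0$. For fixed $L$, one additional mode changes it by a term of order $k\log k$.

The converse assumes no layers, no convexity, and no relation between the filters of different users. The sequence of rates $1/4,3/8,7/16,\dots$ obtained in \cite{CDBWgauss} is thus a property of the Gaussian identification problem itself.

Three questions remain open here. We have not determined the coefficient of the $O(k)$ term. Our bound counts all modes a receiver may access, so it does not limit a few detectors that are switched randomly or adaptively among many modes. Finally, signatures other than coherent states are outside the model.

\section{Conclusion}

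For coherent-state signatures and passive $L$-mode filters fixed in advance, the deterministic identification capacity is $1-2^{-L}$. At polynomially small error, $\log_2\log k-O(1)$ modes per user are necessary and sufficient to come within $O(k)$ of the unrestricted optimum of $\log M$.

\section{Slicing Estimates}\label{sec:est}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pot}]
Let $\gamma$ be a minimizer in \eqref{eq:phi} and put $D=1+2c\gamma+\gamma^2$. Stationarity gives
\begin{equation}\label{eq:stat}
\beta D=c\gamma+\gamma^2,\qquad(1-\beta)D=1+c\gamma.
\end{equation}
Using the same $\gamma$ at any $\tilde c\ge0$, concavity of the logarithm yields
\begin{equation}\label{eq:tangent}
\phi_\beta(\tilde c)\le\phi_\beta(c)+\frac{2\gamma}D(\tilde c-c).
\end{equation}
At $c=0$, \eqref{eq:stat} gives $2\gamma/D=2\sqrt{\beta(1-\beta)}$. Since $\phi_\beta$ is nondecreasing, the first claim follows.

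Put $p=\theta^\dagger x/\sqrt a$ and $q=G^{-1/2}U^\dagger\theta$, so that $\tau=|p|^2+\|q\|^2$. Then
\begin{equation}\label{eq:update}
a'=a(1-|p|^2),\quad G'=G^{1/2}(I-qq^\dagger)G^{1/2}.
\end{equation}
In particular $\det G'=(1-\|q\|^2)\det G$, which gives the claim on $\log(a\det G)$.

\emph{Monotonicity.} For $w\ne0$ and $\eta>0$, define
\begin{align*}
F(w,\eta)={}&\log\bigl(a+2\eta|w^\dagger b|+\eta^2w^\dagger Gw\bigr)\\
&-2\beta\log\eta+\beta\log\frac{\det G}{w^\dagger Gw}.
\end{align*}
Rescaling $\eta$ by $\sqrt{a/w^\dagger Gw}$ shows that $\min_\eta F(w,\eta)$ is the right side of \eqref{eq:psi} with $c$ replaced by $|w^\dagger b|/\sqrt{a\,w^\dagger Gw}$. The maximum of this ratio over $w$ is $c$. Hence
\[
\Psi=\max_w\min_\eta F(w,\eta).
\]
The argument of the first logarithm in $F$ equals $\max_{|\omega|=1}\|x+\eta\omega Uw\|^2$, which a projection cannot increase. The ratio $\det G/w^\dagger Gw$ cannot increase either, because $w^\dagger G'w\ge(1-\|q\|^2)w^\dagger Gw$ by \eqref{eq:update}. Thus $\Psi'\le\Psi$.

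\emph{Decrease along the probe.} Let $c>0$ and $\tau\le1/2$. Put $e=G^{-1/2}b/\|G^{-1/2}b\|$ and $q_1=e^\dagger q$. Then $v=UG^{-1/2}e$, so
\[
\|z\|^2=D,\qquad\theta^\dagger z=p+\gamma\bar q_1.
\]
Moreover $b'=\sqrt a\,G^{1/2}(ce-pq)$. With $(I-qq^\dagger)^{-1}=I+qq^\dagger/(1-\|q\|^2)$ we find
\begin{align*}
c'^2&=\frac{(ce-pq)^\dagger(I-qq^\dagger)^{-1}(ce-pq)}{1-|p|^2}\\
&=c^2-2c\re(pq_1)+c^2(|p|^2+|q_1|^2)+O(\tau^2).
\end{align*}
Insert $c'-c\le(c'^2-c^2)/(2c)$ into \eqref{eq:tangent}. Using \eqref{eq:update}, $\|q\|\ge|q_1|$, and $2\gamma\le D$, we get
\begin{align*}
\Psi'-\Psi\le{}&-(1-\beta)|p|^2-\beta|q_1|^2+O(\tau^2/c)\\
&+\frac\gamma D\bigl(c|p|^2+c|q_1|^2-2\re(pq_1)\bigr).
\end{align*}
By \eqref{eq:stat}, the right side equals $-|p+\gamma\bar q_1|^2/D+O(\tau^2/c)$. This is \eqref{eq:drop}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dir}]
Suppose first that at least one third of the records have $\|b\|\ge1/4$. Draw $\theta$ uniformly from the unit sphere. For a fixed probe $z$, the variable $(\re\theta^\dagger z)^2/\|z\|^2$ has the beta distribution with parameters $\frac12$ and $\frac{n-1}2$. Its density at $t$ is at least $\frac12(1-t)^{(n-3)/2}$ for $n\ge3$. It therefore exceeds $h$ with probability at least $n^{-1}(1-h)^{n/2}$. Averaging over the records gives (A).

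Otherwise, the set $\mathcal A$ of records with $\|b\|<1/4$ contains more than two thirds of the family, and so has at least two elements. By \eqref{eq:inv}, $\|U_m^\dagger x_{m'}\|\ge1/2$ for distinct $m,m'\in\mathcal A$. Hence
\[
\Sigma=\frac1{|\mathcal A|}\sum_{m\in\mathcal A}U_mU_m^\dagger
\]
satisfies $\tr\Sigma\le L$ and $x_m^\dagger\Sigma x_m\ge1/8$ for all $m\in\mathcal A$.

If $\|\Sigma\|\ge n^{-1/2}$, let $\theta$ be a top eigenvector. The numbers $\|U_m^\dagger\theta\|^2\in[0,1]$ have average at least $n^{-1/2}$ on $\mathcal A$. A fraction at least $1/(2\sqrt n)$ of them is therefore at least $1/(2\sqrt n)$, which gives (B).

If $\|\Sigma\|<n^{-1/2}$, let $\xi$ be a standard Gaussian vector in $\mathbb V$, with $\mathbb E\,\xi\xi^\dagger=I$, and put $\theta=\Sigma^{1/2}\xi/\|\Sigma^{1/2}\xi\|$. Fix $x=x_m$ with $m\in\mathcal A$. Let $\xi_1$ be the coordinate of $\xi$ along $\Sigma^{1/2}x$, and let $\xi_\perp$ be the orthogonal part.

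The events $|\xi_1|\ge n^{1/4}$ and $\|\Sigma^{1/2}\xi_\perp\|^2\le2L$ are independent. The first has probability at least $e^{-\sqrt n}$ for large $n$, and the second at least $1/2$ by Markov's inequality. When both occur, $\|\Sigma^{1/2}\xi\|\le n^{-1/4}|\xi_1|(1+\sqrt{2L})$, and so
\[
|\theta^\dagger x|^2=\frac{|\xi_1|^2\,x^\dagger\Sigma x}{\|\Sigma^{1/2}\xi\|^2}\ge\frac{\sqrt n}{8(1+\sqrt{2L})^2}\ge\frac{\sqrt n}{48L}.
\]
Averaging over $\mathcal A$ gives (C).
\end{IEEEproof}

\end{document}
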